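# Auditing in the Open: Adversarial Crowdsourcing with a Predictable Manager

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt, Valiant and Charikar showed that a manager can curate $n$ items using a constant number of ratings from each of $n$ workers, most of whom may be adversarial, together with a constant number of ratings of her own. Their guarantee requires that the workers cannot predict which items she will rate. We ask what this secrecy is worth. Suppose that each worker rates $k$ items, and that the adversary knows in advance all but $b$ of the manager's random bits. We show that, for fixed accuracy, the optimal number of ratings by the manager is
$$\Theta\Big(1+\frac{\log n}{k\,2^b}\Big).$$
So for constant $k$, a completely predictable manager needs $\Theta(\log n)$ ratings, and constant work takes $\log_2\log n\pm O(1)$ secret bits. Both figures are exponentially smaller than for audits that are chosen without looking at the workers' ratings. Our algorithm runs in polynomial time, and it extends to raters who agree with the manager only on the order of the items.

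## 1 Introduction

Can an audit work if the people being audited know exactly what will be checked? A course that uses peer grading, or a platform that curates a dataset, may wish to publish its whole procedure, random seed included, so that anyone can confirm that it was followed. It may also fail to keep the seed secret. The natural expectation is that spot checks then become useless, since dishonest raters can behave well on the items that will be checked and badly everywhere else.

We study this question in the model of Steinhardt, Valiant and Charikar (2016), henceforth SVC. There are $n$ raters and $n$ items with unknown qualities in $[0,1]$. An unknown set of $\alpha n$ raters is reliable: their ratings are independent and correct in expectation. Each rater is assigned at most $k$ items, and the manager then rates $k_0$ items herself. She wants $\beta n$ items whose average quality is within $\epsilon$ of that of the best such set $T^*$. SVC achieve this with $k$ and $k_0$ independent of $n$, by having the manager rate a secret random sample.

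For that kind of audit the natural expectation is right. If the audited items do not depend on the submitted ratings, then the manager needs $\Omega(n)$ ratings when she has no secrets, and $\log_2 n-O(1)$ secret bits if her work is to be constant (Appendix B). We show that she can do exponentially better by letting the ratings determine the audit. The setting is demanding:

- The assignment, the algorithm, and all but $b$ of the manager's coins are public from the start. We allow $b=0$.
- The unreliable raters may form a large majority. They know the true qualities and see every reliable rating before answering.
- Their computation is unbounded. With $b=0$, they can search through all possible submissions for one that leads to a convenient audit.
- The reliable raters may be very noisy, and none of them rates an item twice.

Our main result determines the manager's work up to constant factors.

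**Theorem 1.** *Fix $\alpha<\frac12$, $\beta\le\frac12$ and $\epsilon<\frac{1-\beta}2$. There is $K=\mathrm{poly}(1/\alpha\beta\epsilon)$ such that, for all large $n$, all $K\le k\le n$ and all $b\ge0$, the least $k_0$ that allows success with probability $99\%$ is*
$$k_0=\Theta\Big(1+\frac{\log n}{k\,2^b}\Big).$$
*The implied constants depend only on $\alpha,\beta,\epsilon$. The upper bound is attained in polynomial time.*

Thus the raters' work $k$, the manager's work $k_0$, and the number $2^b$ of possible secrets can be traded against each other, as long as their product is of order $\log n$. Interaction is a fourth way to pay: with a second round of ratings, everyone's work is constant and no secret is needed (Corollary 1).

Where does the logarithm come from? An item has no reliable rater with probability $e^{-\Theta(k)}$, and the adversary then controls all the evidence about it. He can steer a predictable manager toward any one of polynomially many audits. If the audits have fewer than about $(\log n)/k$ items, one of them will have only such items where it matters.

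The harder direction is to show that he can do no better. Existing analyses produce a short list of candidate answers, one of which is wrong on only a small fraction of the items. They say nothing about *which* items, so the errors could cover the entire audit. Our key technical result is a decoder that marks a small fraction of the items as contested, and confines the remaining large errors of the right candidate to a tiny set that *does not depend on the adversary*. We use the nuclear norm idea of SVC to remove noise, and stopping sets from coding theory to confine the errors.

## 2 Algorithm and Intuition

From now on there are $n$ raters and $m$ items, with qualities $r\in[0,1]^m$. We estimate all of $r$, and then take the top $\beta m$ items of the estimate. We write $\operatorname{dist}(y,y')$ for the root mean square of the entries of $y-y'$.

The items are split into $N$ *blocks* of size $B$, and the raters into *teams* of size $B$. We write $x_v$ for the restriction of a vector $x$ to block $v$. A *task* is a set of $D$ blocks. It is given to one team, whose members each rate all of its items. The tasks are the neighborhoods of an expander graph, repeated so that each block lies in $\Delta$ tasks. A *report* is a task together with one member of its team, so there are $t=\Delta NB/D$ reports. Section 3 fixes these parameters and the small constants $\xi,a,\kappa,\sigma,\lambda,\rho,\zeta$.

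Our basic subroutine is a penalized version of the SVC program. Given an $n_1\times n_2$ matrix $Z$, $\mathrm{Denoise}(Z,\lambda)$ solves
$$\text{maximize }\ \sum_i\big(\langle Z_i,Y_i\rangle-\varphi(Y_i)\big)-\sqrt{\lambda n_1n_2}\,\|Y\|_*\quad\text{subject to } Y_i\in\mathcal P\ \ \forall i \tag{1}$$
to additive accuracy $\sqrt\lambda\,n_1n_2$. The ellipsoid method does this deterministically in polynomial time. Unless stated otherwise, $\mathcal P=[0,1]^{n_2}$ and $\varphi(y)=\frac12\|y\|_2^2$. We use (1) first to clean each report, and then to combine the reports.

> **Algorithm 1: recovering candidates.**
> 1. For each task and each block $v$ in it, apply $\mathrm{Denoise}(\cdot,4/\sqrt B)$ to the $B\times B$ matrix of the team's ratings of $v$. Let $y_{iv}$ be the resulting row for report $i$.
> 2. Let $Z$ be the $t\times m$ matrix whose row $i$ is $\frac ND y_{iv}$ on each block $v$ of its task, and zero elsewhere. Let $Y=\mathrm{Denoise}(Z,\lambda)$.
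> 3. Call a row of $Y$ *popular* if at least $at/2$ rows are within distance $2\sigma$ of it. Output a maximal set of popular rows whose pairwise distances exceed $4\sigma$. These are the *candidates*.

One candidate will be close to $r$ on average. To find out where it may be wrong, we listen to objections from reports that agree with it nearly everywhere else. Once a block is contested, disagreeing about it no longer counts against a report, so further objections may be heard.

> **Algorithm 2: finding the contested blocks $X(x)$ of a candidate $x$.**
> 1. Choose $\theta\in[\xi,2\xi]$ so that $\operatorname{dist}(y_{iv},x_v)\in(\theta,\theta+2\rho]$ for at most a $\kappa$ fraction of the $tD$ pairs $(i,v)$.
> 2. Say that report $i$ *objects* at $v$ if $\operatorname{dist}(y_{iv},x_v)>\theta$, and *objects strongly* if this distance exceeds $\theta+2\rho$.
> 3. Start with $X=\emptyset$. Call a report *credible* if it objects strongly at no more than $\kappa D$ blocks outside the current $X$.
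> 4. While at least $a\Delta B$ credible reports object at some $v\notin X$, add $v$ to $X$. Output the final $X$.

Finally, the manager compares each pair of candidates in a place where they disagree and neither is contested. Write $\operatorname{avg}_W$ for the average over the items in a set $W$ of blocks. Products of vectors are entrywise.

> **Algorithm 3: auditing.**
> 1. Using public coins, split the blocks at random into *windows* of $w$ blocks, leaving fewer than $w$ over. For each seed in $\{0,1\}^b$, draw a list of $q$ independent uniform positions in $[wB]$.
> 2. For each pair of candidates $x,x'$, let $s$ equal $\operatorname{sign}(x-x')$ outside $X(x)\cup X(x')$, and zero inside. Let $W$ be a window that maximizes $\operatorname{avg}_W(s(x-x'))$.
> 3. For each pair, rate the items of $W$ at the positions listed for the secret seed. Let $e$ be the average, over these items $j$, of $s_j$ times the rating.
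> 4. The *score* of $x$ is the maximum of $|\operatorname{avg}_W(sx)-e|$ over the pairs containing $x$. Output a candidate $\hat r$ of least score.

If there is only one candidate we output it, and if there is none we output zero.

**Possible attacks by adversaries.** Three attacks motivate this design.

First, adversaries can imitate reliable raters almost everywhere and shift the average rating of a few chosen items. On a single item this looks like noise. On a whole block it does not, which is why we assign and audit entire blocks.

Second, they can discredit one reliable rater by building a false candidate around her noise. They cannot do this to most of the reliable members of a team at once.

Third, they can try to contest every block on which their own candidate is false. The limit on strong objections prevents this.

## 3 Assumptions and Approach

An *instance* specifies $r$, a set $\mathcal C\subseteq[n]$ of at least $\alpha n$ reliable raters, and the distributions of their ratings and of the manager's.

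**Assumption 1 (Independence).** The ratings $\tilde A_{ij}\in[0,1]$, for $i\in\mathcal C$ and $j\in[m]$, are independent, with means $A_{ij}$. Each time the manager rates item $j$, she obtains an independent value in $[0,1]$ with mean $r_j$.

Noiseless ratings are allowed, so a protocol cannot rely on noise as a source of randomness.

**Assumption 2 (Order of play).** The instance is fixed first. The public coins are then drawn, and they determine an assignment of at most $k$ items to each rater. The adversary sees the instance, all public coins and all reliable ratings, and supplies the other ratings. Finally the manager draws $b$ secret bits, makes at most $k_0$ ratings (possibly adaptively), and produces her output.

It matters that the instance precedes the public coins. Otherwise the $\log n$ in Theorem 1 must be replaced by $\Omega(n)$ (Appendix B).

**Definition 1.** The reliable raters are *unbiased* if $A_{ij}=r_j$. Following SVC, they are *$(L,\epsilon_0)$-monotonic* if $r_j-r_{j'}\le L(A_{ij}-A_{ij'})+\epsilon_0$ whenever $i\in\mathcal C$ and $r_j\ge r_{j'}$.

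Let $d=kn/m$ be the budget of ratings per item. For unbiased raters we set $L=1$. Our general results are as follows.

**Theorem 2.** *For $\alpha,\epsilon\in(0,1]$ and $L>0$ there is $K=\mathrm{poly}(1/\alpha,1/\epsilon,1+L)$ with the following property. Let $m$ be sufficiently large, $K\le k\le m$ and $d\ge K$. Then Algorithms 1–4 run in polynomial time and, with probability at least $0.99$, output $\hat r$ with $\|\hat r-r\|_1\le\epsilon m$. They use*

*(a) $k_0\le K\big(1+\frac{\log m}{d\,2^b}\big)$ ratings if the reliable raters are unbiased;*

*(b) $k_0\le K\big(1+\frac{\log m}{2^b}\big)$ ratings if they are $(L,\epsilon_0)$-monotonic with $\epsilon_0\le1/K$.*

Call a set $T$ *good for $r$* if $|T|\le\beta m$ and $\sum_{j\in T^*}r_j-\sum_{j\in T}r_j\le\epsilon\beta m$.

**Theorem 3.** *Fix $\alpha<\frac12$, $\beta\le\frac12$ and $\epsilon<\frac{1-\beta}{2}$. There is $c>0$ such that the following holds for all large $n$ and $m$. If a protocol outputs a good set with probability at least $0.9$ whenever $r\in\{0,1\}^m$ and the reliable raters and the manager report $r$ exactly, then*
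$$k_0\,2^b\ge \frac{c\log m}{1+d+\log k}.$$

Theorem 1 follows by taking $m=n$, so that $d=k$. The top $\beta m$ items of $\hat r$ lose at most $\|\hat r-r\|_1$ in total quality, so Theorem 2(a) with accuracy $\epsilon\beta$ gives the upper bound. Theorem 3 gives the lower bound, including $k_0\ge1$. It also shows that Theorem 2(b) is tight when $k$ and $d$ are constant.

**Algorithm for collecting ratings.** We have not tried to optimize the polynomials. Set
$$\xi=\frac{\epsilon}{21},\quad a=\frac{\alpha^2}{64},\quad\kappa=\frac{a\xi}2,\quad\tau=\frac\kappa4,\quad\sigma=\frac{\xi\sqrt\tau}5,\quad\lambda=\Big(\frac{a\sigma^2}{28}\Big)^2,\quad\rho=\frac\lambda2,$$
$$D=2\Big\lceil\frac{18}{\lambda^2}\Big\rceil,\qquad B=\Big\lceil\Big(\frac{300(1+L)D^2}{\alpha\rho^4}\Big)^4\Big\rceil .$$
Let $\Delta=\ell D$ be the largest multiple of $D$ that is at most $\alpha d/(12B)$. Take $K$ large enough that $k\ge DB$, $e^{-\alpha\Delta/32}\le\rho^2/2$ and $\epsilon_0\le\alpha\rho^2/(16D)$. Put $\zeta=e^{-\alpha\Delta/64}$ in case (a), and $\zeta=\rho$ in case (b). In both cases $\zeta\le\rho$.

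We use one external result. For fixed even $D$ and all large $N$, one can construct in deterministic polynomial time a $D$-regular graph on $N$ vertices whose nontrivial eigenvalues are at most $3\sqrt D$ in absolute value (Alon, 2021, Theorem 1.3).

> **Algorithm 4: obtaining the ratings.**
> 1. Split the items at random into $N=\lfloor m/B\rfloor$ blocks. Split the raters into $n'=\lfloor n/B\rfloor$ teams, and give each team $\lfloor k/(DB)\rfloor$ *slots*.
> 2. Place the graph above on the blocks. Create $\ell$ tasks from each of its $N$ neighborhoods.
> 3. Put the tasks into distinct slots uniformly at random, and collect the ratings. If a team meets a block twice, reuse its ratings.
> 4. In case (b) only, the manager rates each item of the first block $B$ times. Let $h$ be the sorted vector of averages. In step 1 of Algorithm 1, use $\varphi=0$ and let $\mathcal P$ be the convex hull of the permutations of $h$.

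There are at least $nk/(4DB^2)\ge\ell N$ slots, so step 3 is possible. Since $d\le n$, we also have $\Delta\le\alpha n'/6$. Fewer than $B$ items are left out of the blocks. They cost at most $\xi m$ in $\ell^1$ error, and apart from this we treat $m$ as equal to $NB$.

The proof of Theorem 2 has two parts. Section 4 locates the errors of the right candidate, and Section 5 shows that the audit avoids them. Section 6 outlines the lower bound. Full proofs are in Appendix A.

## 4 Recovering the Candidates (Algorithms 1 and 2)

This section establishes the following statement. Its point is the order of the quantifiers.

**Proposition 1.** *With probability at least $1-\zeta$ over the coins of Algorithm 4, the reliable ratings and $h$, there is a set $U^*$ of at most $2\zeta N$ blocks, determined by these alone, such that for every choice of the unreliable ratings:*

1. *there are at most $2/a$ candidates, and each has $|X(x)|\le\xi N$;*
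2. *some candidate $x^*$ has $\operatorname{dist}(x^*,r)\le\xi$, and $\operatorname{dist}(x^*_v,r_v)\le3\xi$ for every block $v\notin X(x^*)\cup U^*$.*

**Part 1: removing the noise.** We begin with a property of (1): every set of rows does nearly as well as it would by agreeing on a single vector, whatever the other rows contain. This is a penalized form of Lemmas 1 and 2 of SVC.

**Lemma 1.** *Let $V=n_1n_2$ and $0<\lambda\le1$. Let $Z$ have nonnegative entries with sum at most $V$. Let $\mathcal P\subseteq[0,1]^{n_2}$ be compact and convex, and let $\varphi:\mathcal P\to[0,n_2]$ be convex. Suppose that $\|Z_S-M_S\|_{\mathrm{op}}\le\lambda\sqrt V$ for a set $S$ of rows and a matrix $M$. Then $Y=\mathrm{Denoise}(Z,\lambda)$ satisfies, for all $y\in\mathcal P$,*
$$\sum_{i\in S}\big(\langle M_i,y-Y_i\rangle-\varphi(y)+\varphi(Y_i)\big)\le7\sqrt\lambda\,V.$$
*In particular, for the default $\mathcal P$ and $\varphi$, if every row of $M_S$ equals $y$, then $\sum_{i\in S}\operatorname{dist}(Y_i,y)^2\le14\sqrt\lambda\,n_1$.*

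Call a report $i$ *accurate* if $\operatorname{dist}(y_{iv},r_v)\le\rho$ for all $D$ of its blocks. The adversary can influence which reports are accurate, so we also need a notion that he cannot influence. Call a task *sound* if:

- (S1) its team has at least $\alpha B/2$ reliable members;
- (S2) for each of its blocks, $\tilde A-A$ restricted to these members and that block has operator norm at most $4\sqrt B$;
- (S3) in case (b), each of its blocks $v$ has $\operatorname{dist}(h,\operatorname{sort}(r_v))^2\le B^{-1/4}$.

Call a block *weak* if it lies in fewer than $\alpha\Delta/8$ sound tasks.

**Lemma 2.** *Whatever the adversary does, each sound task has at least $\alpha B/4$ accurate reports. With probability at least $1-\zeta$, at most $\zeta N$ blocks are weak.*

**Lemma 3.** *There are at most $2/a$ candidates. If at most $\zeta N$ blocks are weak, then some candidate $x^*$ has $\operatorname{dist}(x^*,r)\le5\sigma$.*

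**Part 2: confining the errors.** For a set $U$ of blocks, call a task *$U$-light* if at most $\kappa D$ of its blocks are in $U$. Call $U$ a *stopping set* if every $v\in U$ lies in fewer than $\alpha\Delta/16$ tasks that are both sound and $U$-light. This definition does not involve the unreliable ratings.

**Lemma 4.** *For every candidate $x$, Algorithm 2 is well defined and $|X(x)|\le\xi N$. Moreover,*
$$U(x)=\{v\notin X(x):\operatorname{dist}(x_v,r_v)>\theta+\rho\}$$
*is a stopping set.*

The adversary may have many stopping sets to choose from. However, stopping sets are closed under union, and expansion rules out those of intermediate size. This gives the following.

**Lemma 5.** *If at most $\zeta N$ blocks are weak, then the union $U^*$ of all stopping sets of size at most $\tau N$ has size at most $2\zeta N$.*

To deduce Proposition 1, take $x^*$ from Lemma 3 and note that $5\sigma\le\xi$. Since $\theta\ge\xi$, Markov's inequality gives $|U(x^*)|\le25\sigma^2N/\xi^2=\tau N$. Hence $U(x^*)\subseteq U^*$. Outside $X(x^*)\cup U^*$, the error on each block is therefore at most $\theta+\rho\le3\xi$.

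## 5 Recovering the Qualities (Algorithm 3)

We now show that the audit selects a good candidate. Put $\delta=10^{-3}a^2/4$ and
$$w=\Big\lceil\frac{2\log(1000N)}{\xi\log(1/\zeta)}\Big\rceil,\qquad q=\Big\lceil\frac2{\delta\xi^2}\Big(2+\frac{wB\log(3/\xi)+7}{2^b}\Big)\Big\rceil .$$
We may assume that $b\le\lceil\log_2 (wB)\rceil$, by ignoring any further secret bits.

**Proposition 2.** *Suppose that the conclusion of Proposition 1 holds. Then, with probability at least $0.996$, Algorithm 3 outputs $\hat r$ with $\|\hat r-r\|_1\le\epsilon m$.*

The adversary can influence which windows are audited and what is estimated on them. We therefore need two facts that hold for *all* of his choices. The first uses the independence of $U^*$ from the windows.

**Lemma 6.** *With probability at least $1-10^{-3}$, every window contains at most $\xi w$ blocks of $U^*$.*

The second is the standard fact that random lists form a sampler. The secret only has to hide positions within a window of $O(\log m)$ items, which is why $\log_2\log m$ bits are enough.

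**Lemma 7.** *With probability at least $1-10^{-3}$ over the lists, the following holds for every $f:[wB]\to[-1,1]$. For all but a $\delta$ fraction of the seeds, the average of $f$ over the seed's list is within $3\xi$ of the mean of $f$.*

Theorem 2 follows from Propositions 1 and 2, since $\zeta\le10^{-3}$. Indeed, the manager makes at most $4q/a^2+B^2$ ratings. This is $\mathrm{poly}(1/\alpha,1/\epsilon,1+L)\cdot(1+w/2^b)$, and in case (a) we have $\log(1/\zeta)=\Omega(\alpha^2d/B)$.

If a second round is available, the audit itself can be handed back to the crowd.

**Corollary 1.** *Let $m=n$, and let the reliable raters be unbiased. Suppose that the manager may assign a second batch of items after seeing the first ratings. Then she can achieve $\|\hat r-r\|_1\le\epsilon n$ with probability $0.99$, with $b=0$ and $k,k_0\le\mathrm{poly}(1/\alpha\epsilon)$, for all large $n$. This holds even if the coins and reliable ratings of both rounds are public from the start.*

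## 6 Steering the Audit (Theorem 3)

The attack divides the raters into two halves, which report two very different vectors $x$ and $x'$. The reliable raters form a hidden subset of the first half. The truth $r$ equals $x$, except on a few items that no reliable rater sees. The adversary looks for an $x'$ such that $r$ agrees with $x'$ on every item the manager would then rate. If he finds one, she cannot tell $r$ from $x'$.

There are two difficulties. First, the protocol may fail on some inputs, so $x'$ must be an input on which it succeeds. Second, the audits for different $x'$ overlap, so the adversary's attempts are dependent.

We handle both by revealing $r$ gradually. At each step we choose a suitable $x'$ that agrees with everything revealed so far, and reveal $r$ on its audit. We show that each attempt succeeds with conditional probability at least $\exp(-O(k_02^b(1+d+\log k)))$. If no suitable $x'$ remains, then the few revealed values give a short description of a vector that is correlated with $r$. This is exponentially unlikely for a random $r$. The details are in Appendix A.8.

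## 7 Open Directions and Related Work

**Future directions.** Our polynomials in $1/\alpha$ and $1/\epsilon$ are far larger than those of SVC, and we do not know how much of this is necessary. We also use a designed assignment. Whether Theorem 1 holds for noisy raters under a uniformly random assignment is open. For monotonic raters, we have not obtained the factor $1/d$, and we require $\epsilon_0$ to be polynomially small, whereas SVC lose only an additive $\epsilon_0$.

**Related work.** The closest work is SVC, from which we take the model and the use of the nuclear norm to limit the influence of unreliable rows. Charikar et al. (2017) developed this into list-decodable and semi-verified learning, and step 3 of Algorithm 1 is the usual way of extracting a list in that literature. Meister and Valiant (2018) study how few reliable raters suffice when raters are plentiful, and Chen et al. (2025) obtain high accuracy from longer lists. In these works the trusted data are a random sample that the adversary does not see. We know of no earlier analysis of how much of this randomness must be secret.

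Referees who check very little also appear in refereed learning (Canetti et al., 2025), where one query to the ground truth can suffice, and in debate with a deterministic verifier (Brown-Cohen et al., 2026). There, two powerful provers interact, and the honest one can speak about the whole input. Our raters each see a few items and answer once, which is the source of the logarithm. In coding theory, Guruswami (2003) and Langberg (2004) use short side information or secret keys to pick the right message from a list. Our manager cannot obtain a hash of the truth, only individual coordinates.

Several of our tools are borrowed. The assignment resembles the expander-based codes of Alon et al. (1992) and Guruswami and Indyk (2003). Stopping sets and their closure under union come from erasure decoding (Di et al., 2002). Using expansion to clean up an approximate solution goes back to Sipser and Spielman (1996) and Alon and Kahale (1997). Step 4 of Algorithm 3 is minimum distance selection (Yatracos, 1985), and Lemma 7 is a standard existence argument for samplers (see Zuckerman, 1997).

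## A Deferred Proofs

### A.1 The Denoising Program (Proof of Lemma 1)

Let $\mu=\sqrt{\lambda V}$, and let $Y^0$ have every row equal to $y$, so that $\|Y^0\|_*\le\sqrt V$. The objective is at least $-V-\mu\sqrt V$ at $Y^0$, and at most $V-\mu\|Y\|_*$ at $Y$. Since $Y$ is optimal up to $\sqrt\lambda V$, we get $\mu\|Y\|_*\le4V$. That is, $\|Y\|_*\le4\sqrt{V/\lambda}$.

Now replace the rows of $Y$ in $S$ by $y$. Deleting rows does not increase the nuclear norm, so the replacement increases it by at most $\sqrt V$. Near-optimality gives
$$\sum_{i\in S}\big(\langle Z_i,y-Y_i\rangle-\varphi(y)+\varphi(Y_i)\big)\le\mu\sqrt V+\sqrt\lambda V=2\sqrt\lambda V.$$
Replacing $Z$ by $M$ changes the left side by at most $\lambda\sqrt V\,(\|Y^0\|_*+\|Y\|_*)\le5\sqrt\lambda V$. For the last claim, each summand equals $\frac12\|y-Y_i\|_2^2$. ∎

### A.2 Sound Tasks (Proof of Lemma 2)

**Accurate reports.** Fix a sound task and a block $v$ in it. Let $S$ be the set of reliable members of the team. We claim that
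$$\sum_{i\in S}\operatorname{dist}(y_{iv},r_v)^2\le\frac{\alpha\rho^2B}{4D}. \tag{2}$$
Given (2), at most $\alpha B/(4D)$ members of $S$ are farther than $\rho$ from $r_v$. Summing over the $D$ blocks and using (S1) leaves at least $\alpha B/4$ accurate reports.

By (S2), Lemma 1 applies with $M=A$, $V=B^2$ and parameter $4/\sqrt B$. In case (a) it bounds the sum by $28B^{3/4}$, which gives (2).

In case (b), order the items of $v$ so that $r_v$ is nonincreasing, and sort $h$ in the same direction. Fix $i\in S$ and let $c=LA_i-r_v$, with $A_i$ restricted to $v$. Monotonicity says that $c_{j'}\le c_j+\epsilon_0$ for $j'\ge j$. Hence $\bar c_j=\max_{j'\ge j}c_{j'}$ is nonincreasing and is within $\epsilon_0$ of $c_j$.

For every $y\in\mathcal P$, the rearrangement inequality gives $\langle\bar c,h-y\rangle\ge0$. Therefore
$$\langle r_v,h-y\rangle\le L\langle A_i,h-y\rangle+\epsilon_0B.$$
Also $\|y\|_2\le\|h\|_2$, so
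$$\|y-r_v\|_2^2\le\|h-r_v\|_2^2+2\langle r_v,h-y\rangle.$$
Take $y=y_{iv}$ and sum over $S$. Lemma 1 gives $\sum_{i\in S}\langle A_i,h-y_{iv}\rangle\le14B^{7/4}$. Together with (S3), this bounds the left side of (2) by $(1+28L)B^{3/4}+2\epsilon_0B$. Each of these two terms is at most $\alpha\rho^2B/(8D)$.

**Weak blocks.** Consider a matrix of size at most $B\times B$ whose entries are independent, centered, and each supported in an interval of length one. Its operator norm is at most twice the maximum of its bilinear form over two $\frac14$-nets of unit vectors, each of size at most $9^B$. By Hoeffding's inequality, the norm exceeds $4\sqrt B$ with probability at most $81^Be^{-8B}\le e^{-B}$. So for a given team and task, (S2) holds with probability at least $1-De^{-B}\ge\frac34$.

The teams contain at least $\alpha n-B$ reliable raters, so at least $\alpha n'/2-1$ teams satisfy (S1). Fix a block $v$. Reveal, one task at a time, the slots of its $\Delta$ tasks and the reliable ratings of the teams holding them.

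At each step, at least $\alpha n'/2-\Delta\ge\alpha n'/3$ teams satisfy (S1) and have not yet appeared. None of their slots has been revealed to be occupied, and their ratings are independent of the past. So the next task satisfies (S1) and (S2) with conditional probability at least $\alpha/4$. By a Chernoff bound, the probability that fewer than $\alpha\Delta/8$ tasks do so is at most $e^{-\alpha\Delta/32}$. In case (a), this shows that $\Pr[v\text{ is weak}]\le\zeta^2$.

In case (b), let $F_u$ be the empirical distribution function of the qualities in block $u$. Each block is a uniformly random $B$-set. So $F_u(z)$ has the same mean for all $u$, and variance at most $1/(4B)$. Thus
$$\mathbb E\,\tfrac1B\|\operatorname{sort}(r_u)-\operatorname{sort}(r_1)\|_1=\mathbb E\int_0^1|F_u(z)-F_1(z)|\,dz\le B^{-1/2}.$$
Sorting contracts $\ell^1$ distances, so also $\mathbb E\frac1B\|h-\operatorname{sort}(r_1)\|_1\le B^{-1/2}$. All entries lie in $[0,1]$, so $\mathbb E\operatorname{dist}(h,\operatorname{sort}(r_u))^2\le2B^{-1/2}$. Hence $u$ violates the inequality in (S3) with probability at most $2B^{-1/4}$. The tasks containing $v$ involve at most $D^2$ blocks, and so
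$$\Pr[v\text{ is weak}]\le e^{-\alpha\Delta/32}+2D^2B^{-1/4}\le\rho^2=\zeta^2.$$
In both cases, Markov's inequality completes the proof. ∎

### A.3 The List of Candidates (Proof of Lemma 3)

The balls of radius $2\sigma$ around the candidates are disjoint, and each contains at least $at/2$ rows. So there are at most $2/a$ candidates.

Let $S$ be the set of accurate reports. At least $N/2$ blocks are not weak. Each of these lies in at least $\frac{\alpha\Delta}8\cdot\frac{\alpha B}4=2a\Delta B$ accurate reports. Hence $|S|D\ge a\Delta BN$, that is, $|S|\ge at$.

Let $G$ be the $t\times N$ incidence matrix of reports and blocks. It is the adjacency matrix of the expander with each row repeated $\ell B$ times. Writing $J$ for the all-ones matrix, we have
$$\|G\|_{\mathrm{op}}=D\sqrt{\ell B},\qquad\|G-\tfrac DNJ\|_{\mathrm{op}}\le3\sqrt{D\ell B}.$$
Let $R$ be the $N\times m$ matrix whose row $v$ is $r_v$ padded with zeros. Its rows are orthogonal, so $\|R\|_{\mathrm{op}}\le\sqrt B$. Then
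$$Z_S-\mathbf 1r^\top=\tfrac ND\Big(\big(G-\tfrac DNJ\big)_SR+E\Big),$$
where row $i$ of $E$ equals $y_{iv}-r_v$ on each block $v$ of its task, and is zero elsewhere. For unit vectors $u$ and $z$,
$$u^\top Ez\le\rho\sqrt B\sum_{i\in S}\sum_vG_{iv}|u_i|\,\|z_v\|_2\le\rho\sqrt B\,\|G\|_{\mathrm{op}}.$$
Since $tm=\ell N^2B^2$, we conclude that
$$\|Z_S-\mathbf 1r^\top\|_{\mathrm{op}}\le(3/\sqrt D+\rho)\sqrt{tm}\le\lambda\sqrt{tm}.$$

Each row of $Z$ sums to at most $m$, so Lemma 1 gives
$$\sum_{i\in S}\operatorname{dist}(Y_i,r)^2\le14\sqrt\lambda\,t=\sigma^2at/2.$$
Thus at least $at/2$ rows are within $\sigma$ of $r$. Any one of them is popular, and so by maximality it is within $4\sigma$ of a candidate. ∎

### A.4 Contested Blocks (Proof of Lemma 4)

The values $\theta=\xi,\xi+2\rho,\xi+4\rho,\dots$ in $[\xi,2\xi]$ give at least $\xi/(2\rho)\ge1/\kappa$ disjoint intervals. So step 1 is possible.

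When a block is added to $X$, charge it to $a\Delta B$ objections made at that block by credible reports. By the choice of $\theta$, at most $\kappa tD$ objections in total are not strong. When a report first becomes credible, it has at most $\kappa D$ strong objections outside $X$, and these are the only strong objections of that report that can ever be charged. Hence
$$|X|\,a\Delta B\le2\kappa tD=2\kappa\Delta BN,$$
which gives $|X|\le\xi N$.

Let $X$ be the final set and let $U=U(x)$. By the triangle inequality, an accurate report objects at each of its blocks in $U$. Also, outside $X$, it objects strongly only at blocks in $U$. So an accurate report of a $U$-light task is credible.

Suppose that some $v\in U$ lay in at least $\alpha\Delta/16$ sound $U$-light tasks. By Lemma 2, at least $\frac{\alpha\Delta}{16}\cdot\frac{\alpha B}4=a\Delta B$ credible reports would object at $v$. This is impossible, because $v\notin X$ and the loop has ended. ∎

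### A.5 Small Stopping Sets (Proof of Lemma 5)

We first show that a stopping set $U$ of size $u\le2\tau N$ has $u\le2\zeta N$. For each task $f$, let $u_f$ be the number of its blocks in $U$. The eigenvalue bound gives
$$\sum_f(u_f-Du/N)^2\le9D\ell u=9\Delta u.$$
We have $Du/N\le\kappa D/2$. If $f$ is not $U$-light, then $u_f>\kappa D$, and so
$$u_f\le\frac{u_f^2}{\kappa D}\le\frac{4(u_f-Du/N)^2}{\kappa D}.$$
Hence the sum of $u_f$ over tasks that are not $U$-light is at most $36\Delta u/(\kappa D)$.

A block of $U$ that is not weak lies in more than $\alpha\Delta/16$ such tasks. The number of these blocks is therefore at most $576u/(\alpha\kappa D)\le u/2$. So at least half of $U$ is weak, and $u\le2\zeta N$.

A task that is $(U\cup U')$-light is both $U$-light and $U'$-light. It follows that a union of stopping sets is a stopping set. If two stopping sets have size at most $\tau N$, then their union has size at most $2\tau N$, and hence at most $2\zeta N\le\tau N$. Adding one set at a time proves the lemma. ∎

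### A.6 Correctness of the Audit (Proofs of Lemmas 6 and 7 and Proposition 2)

**Proof of Lemma 6.** The windows are independent of $U^*$. Let $j=\lceil\xi w\rceil$. A given window contains at least $j$ blocks of $U^*$ with probability at most
$$\binom wj(2\zeta)^j\le\Big(\frac{2e\zeta}\xi\Big)^j\le\zeta^{\xi w/2}\le\frac1{1000N},$$
where we used $\zeta\le\rho\le(\xi/2e)^2$. Now take a union bound over the windows. ∎

**Proof of Lemma 7.** Round $f$ toward zero to a multiple of $\xi$. This changes every average by at most $\xi$, and leaves at most $(3/\xi)^{wB}$ functions. For each of them, the lists independently have error above $\xi$ with probability at most $2e^{-q\xi^2/2}$. The probability that this happens for a $\delta$ fraction of the seeds, for some rounded function, is at most
$$(3/\xi)^{wB}\cdot4^{2^b}\cdot\exp(-\delta2^bq\xi^2/2)\le e^{-7}<10^{-3}.\qquad∎$$

**Proof of Proposition 2.** Assume the conclusions of Lemmas 6 and 7. For each pair of candidates, $s$ and $W$ are determined before the seed is drawn. Apply Lemma 7 to $sr$ on $W$. The manager's noise changes $e$ by more than $\xi$ with probability at most $2\exp(-2q\xi^2)\le\delta$. There are at most $4/a^2$ pairs. So, except with probability $2\cdot10^{-3}$, every pair satisfies
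$$|e-\operatorname{avg}_W(sr)|\le4\xi. \tag{3}$$

Consider a pair containing $x^*$. Its vector $s$ vanishes on $X(x^*)$. At most a $\xi$ fraction of $W$ lies in $U^*$. On every other block, the mean absolute error of $x^*$ is at most $3\xi$. Hence $|\operatorname{avg}_W(s(x^*-r))|\le4\xi$, and $x^*$ has score at most $8\xi$. The same is therefore true of $\hat r$.

If $\hat r\ne x^*$, then for this pair $|\operatorname{avg}_W(s(\hat r-x^*))|\le16\xi$. The window $W$ was chosen to maximize this quantity, so the bound holds in every window. At most $2\xi N$ blocks are contested for one of the two candidates, and fewer than $w\le\xi N$ blocks lie in no window. Thus $\|\hat r-x^*\|_1\le19\xi m$.

Finally, $\|x^*-r\|_1\le\xi m$, and the items left out of the blocks contribute at most $\xi m$. The total is $21\xi m=\epsilon m$. ∎

### A.7 Two Rounds (Proof of Corollary 1)

Run the protocol with $k=K$ and $b=0$ through step 2 of Algorithm 3. This selects at most $4/a^2$ windows, each with $m'=\Theta(\log n)$ items. By Appendix A.6, it suffices to obtain estimates that satisfy (3).

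For every window, prepare in advance a copy of the protocol with accuracy $\xi$. This copy uses that window's $m'$ items and all $n$ raters, with a constant number $K'$ of ratings per rater. In the second round, run the copies for the selected windows.

Each copy has $d'=K'n/m'$, and so $\zeta'=\exp(-\Omega(n/\log n))$. By a union bound, Proposition 1 holds for all the prepared copies with probability $1-o(1)$. In each copy $2\zeta'm'<1$, so its set $U^*$ is empty.

Each copy can therefore use windows consisting of a single block. In place of the lists, the manager rates every item in the selected blocks a constant number of times. This gives the analogue of (3) in all selected copies with probability at least $1-10^{-3}$. Each copy then estimates $r$ on its $m'$ items with mean absolute error at most $\xi$, which yields (3) for the first round. ∎

### A.8 Proof of Theorem 3

Let $Q=k_02^b$ and $g=\beta(1-\beta-2\epsilon)>0$. Choose a constant $0<\gamma\le g/8$ so small that there are at most $e^{g^2m/64}$ pairs $(I,y)$ with $I\subseteq[m]$, $|I|\le2\gamma m$ and $y\in\{0,1\}^I$. Put
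$$p=\alpha+\tfrac12,\qquad\nu=\gamma/k,\qquad\eta=\nu\beta\Big(\frac{1-p}2\Big)^{d/\gamma}.$$
Suppose that $Q(1+d+\log k)<c\log m$. If $c$ is small enough, then $\eta^Q\ge m^{-1/3}$ and $Q\le\log m$. We derive a contradiction.

**Balanced vectors and safe pairs.** Call $x\in\{0,1\}^m$ *balanced* if $\big|\|x\|_1-\beta m\big|\le m^{2/3}$. If one set $T$ is good for two balanced vectors $x$ and $x'$, then
$$\langle x,x'\rangle\ge\sum_{j\in T}(x_j+x'_j-1)\ge(1-2\epsilon)\beta m-2m^{2/3}=(\beta^2+g)m-2m^{2/3}. \tag{4}$$

Given the public coins, call $(r,\mathcal C)$ *safe* if, for every choice of the ratings outside $\mathcal C$, more than half of the seeds lead to a good output. On an unsafe pair, the adversary can force failure with probability at least $\frac12$. So each fixed pair with $|\mathcal C|\ge\alpha n$ is safe with probability at least $0.8$ over the coins.

**A random instance.** Put each rater in $H$ or $H'$ by a fair coin. Put each member of $H$ in $\mathcal C$ independently with probability $p$. Since $p/2>\alpha$, both $\mathcal C$ and $H'$ have at least $\alpha n$ members with probability $1-o(1)$.

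Independently, draw $x$ with independent $\mathrm{Bernoulli}(\beta)$ coordinates. Call an item an *orphan* if it is assigned to no member of $\mathcal C$. Obtain $r$ from $x$ by redrawing each orphan's coordinate from $\mathrm{Bernoulli}(\beta)$, independently with probability $\nu$.

Conditionally on the coins, $H$ and $\mathcal C$, the coordinates of $r$ are still independent $\mathrm{Bernoulli}(\beta)$. So $(r,H,\mathcal C)$ is independent of the coins. Let $\mathcal S$ be the set of balanced $x'$ for which $(x',H')$ is safe. The event
$$\mathcal E=\{(r,\mathcal C)\text{ is safe},\ \ r\in\mathcal S,\ \ \|r-x\|_1\le2\gamma m\}$$
has probability at least $0.6-o(1)$. Fix the coins and $H$, and therefore $\mathcal S$, so that $\Pr[\mathcal E]\ge\frac12$.

**Revealing $r$.** Let $I$ initially consist of the items with more than $d/\gamma$ raters. There are at most $\gamma m$ of these. Reveal $x$ and $r_I$, and repeat the following step up to $\lfloor\sqrt m\rfloor$ times.

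> Take the first $x'\in\mathcal S$ with $x'_I=r_I$ and $\langle x,x'\rangle\le(\beta^2+g/2)m$. If there is none, the process *stalls* and ends. Otherwise, simulate the protocol with $H$ reporting $x$, with $H'$ reporting $x'$, and with the manager's ratings given by $x'$. Let $W$ be the set of items she rates, over all seeds. Add $W$ to $I$ and reveal $r_W$. The step is a *hit* if $r_W=x'_W$.

Since $|W|\le Q$, we always have $|I|\le2\gamma m$. We prove three claims, which together contradict $\Pr[\mathcal E]\ge\frac12$.

**Claim 1: on $\mathcal E$ there is no hit.** The vectors $r$ and $x$ differ only at orphans. So the simulated ratings are a possible submission both for $(r,\mathcal C)$ and for $(x',H')$. After a hit, each seed produces the same run under $r$ as under $x'$. Both pairs are safe, so some seed outputs a set that is good for both vectors. But
$$\langle r,x'\rangle\le(\beta^2+g/2+2\gamma)m\le(\beta^2+3g/4)m,$$
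which contradicts (4).

**Claim 2: the probability that $\mathcal E$ holds and the process stalls is $o(1)$.** For each pair $(I,y)$ with $|I|\le2\gamma m$, fix a vector $z(I,y)\in\mathcal S$ that equals $y$ on $I$, if there is one.

If $\mathcal E$ holds and the process stalls, then $z=z(I,r_I)$ exists, because $r\in\mathcal S$. Stalling means that $\langle x,z\rangle>(\beta^2+g/2)m$, and so $\langle r,z\rangle>(\beta^2+g/4)m$. For a fixed balanced $z$, Hoeffding's inequality bounds the probability of this by $e^{-g^2m/32}$. A union bound over $(I,y)$ gives $e^{-g^2m/64}$.

**Claim 3: the probability that all steps are completed without a hit is $o(1)$.** Condition on $x$ and on the history before a step that does not stall. The history is determined by $x$ and the revealed values. So this amounts to conditioning on $r_I=y$ for a fixed pair $(I,y)$, and it determines $x'$ and $W$.

Let $\Gamma$ be the set of raters in $H$ who are assigned an item of $W\setminus I$. Then $|\Gamma|\le Qd/\gamma$. Let $\Lambda(\mathcal C)=\Pr[r_I=y\mid x,\mathcal C]$, which is a product over $j\in I$.

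Removing $\Gamma$ from $\mathcal C$ creates at most $k|\Gamma|$ new orphans and leaves the other factors unchanged. If a new orphan $j\in I$ has $y_j\ne x_j$, then $\Lambda(\mathcal C)=0$. Otherwise its factor falls from $1$ to at least $1-\nu$. Hence
$$\Lambda(\mathcal C\setminus\Gamma)\ge(1-\nu)^{k|\Gamma|}\Lambda(\mathcal C)\ge2^{-|\Gamma|}\Lambda(\mathcal C).$$
Since $\mathcal C$ is independent of $x$, Bayes' rule gives
$$\Pr[\mathcal C\cap\Gamma=\emptyset\mid x,\,r_I=y]=(1-p)^{|\Gamma|}\,\frac{\mathbb E\,\Lambda(\mathcal C\setminus\Gamma)}{\mathbb E\,\Lambda(\mathcal C)}\ge\Big(\frac{1-p}2\Big)^{Qd/\gamma}.$$

For any such $\mathcal C$, all items of $W\setminus I$ are orphans. Each of them independently takes the value $x'_j$ with probability at least $\nu\beta$. On $W\cap I$, the vectors $r$ and $x'$ already agree. So the step is a hit with conditional probability at least $\eta^Q\ge m^{-1/3}$. The probability in the claim is therefore at most $(1-m^{-1/3})^{\lfloor\sqrt m\rfloor}=o(1)$. ∎

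## B Examples of Adversarial Behavior

Two simple attacks show that both the dependence of the audit on the ratings and the random assignment are needed. In both we take $m=n$, noiseless ratings, and $\alpha,\beta,\epsilon$ as in Theorem 3. We split the raters into two fixed halves $H$ and $H'$, and keep the notation $Q$ and $g$ from Appendix A.8.

### B.1 Necessity of Looking at the Ratings

Suppose that the audited items depend only on the public coins and the seed. Let $W$ be their union over all seeds, so that $|W|\le Q$. Draw $x$ with independent $\mathrm{Bernoulli}(\beta)$ coordinates, and obtain $x'$ by redrawing all coordinates outside $W$.

Each of $x$ and $x'$ is independent of the coins. So, with probability at least $0.6-o(1)$, both vectors are balanced and both $(x,H)$ and $(x',H')$ are safe. If $H$ reports $x$ and $H'$ reports $x'$, the two instances produce identical runs, so some output is good for both.

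If $Q\le gn/2$, then $\langle x,x'\rangle\le(\beta^2+3g/4)n$ with probability $1-o(1)$. This contradicts (4). Hence $k_02^b=\Omega(n)$.

### B.2 Necessity of a Random Assignment

Suppose that the instance may be chosen after the public coins, and let $\beta\le\frac14$. At least $n/2$ items have at most $2k$ raters. Let $x$ and $x'$ be the indicators of two disjoint sets of $\beta n$ such items. Let $H$ report $x$, and let $H'$ report $x'$.

Let $W$ be the set of items audited, over all seeds, when the truth is $x'$. Let $r$ equal $x'$ on $W$ and $x$ elsewhere. Form $\mathcal C$ by removing from $H$ the at most $2kQ$ raters who see an item on which $r$ and $x$ differ.

Unless $kQ=\Omega(n)$, we have $|\mathcal C|\ge\alpha n$. Then $(r,\mathcal C)$ and $(x',H')$ are two valid instances with identical runs, so some output is good for both. As in (4), this forces $\langle r,x'\rangle\ge(1-2\epsilon)\beta n-Q$. But $\langle r,x'\rangle\le Q$, so $Q=\Omega(n)$. In either case, $k\,k_0\,2^b=\Omega(n)$.
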